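\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}^2}
\newcommand{\SO}{\mathrm{SO}}
\newcommand{\spn}{\mathrm{span}}

\begin{document}

\title{Rigidity Preserving Image Transformations\\ by One Subtraction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Rigidity Preserving Image Transformations by One Subtraction}
\maketitle

\begin{abstract}
Brynte, B\"okman, Flinth and Kahl proved that a transformation of a pinhole
image reproduces a rigid motion, whatever the depth of the scene, exactly when
it is a rotational homography. We give a simpler proof of the full theorem. If
$\rho(x)=Rx+t$ is the motion, then $\rho(x)$ and $\rho(2x)$ lie on one line
through the origin, and hence so does their difference $Rx$. No argument by
contradiction, cross product or limit is needed. A second subtraction shows
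that $t=0$.
\end{abstract}

\section{Introduction}
A map is called \emph{equivariant} if transforming its input has the same
effect as transforming its output in a corresponding way. For the projection
$\pi$ of a pinhole camera, the input is transformed by a rigid motion $\rho$ of
space, and one asks for an image transformation $\eta$ with
\[
  \eta\circ\pi=\pi\circ\rho .
\]
Think of a photograph of a cup, labelled with the pose of the cup. If the
equation holds, we can warp the photograph by $\eta$ and move the label by
$\rho$, and the result is another correctly labelled photograph.

Brynte, B\"okman, Flinth and Kahl~\cite{bbfk} call such an $\eta$
\emph{rigidity preserving}. Their main theorem identifies these maps with the
\emph{rotational homographies}. In Section~\ref{sec:main} we recall the
definitions and derive the theorem from the identity $\rho(2x)-\rho(x)=Rx$.

\subsection{Related work}\label{sec:related}
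The underlying geometry is classical: turning a camera about its centre induces
a homography, while displacing the centre causes
parallax~\cite[Ch.~8]{hz}. Kanatani~\cite{kanatani} studies the action of
camera rotations on images by group-theoretical methods, and Cohen and
Welling~\cite{cw} point out that the full group of rigid motions has no such
action, since a motion can bring new parts of the scene into view. Rotational
homographies are also used for data augmentation, see e.g.~\cite{bbfk,3drot}.

The closest work is the proof in~\cite{bbfk}, which is already short. It
assumes $t\neq0$, uses two image points to select a vector $u$ for which $Ru$
and $t$ are linearly independent, and expands
\begin{equation}\label{eq:cross}
  (Ru+t)\times(\lambda Ru+t)=(1-\lambda)\,Ru\times t .
\end{equation}
For $\lambda\neq0,1$ this contradicts the collinearity of $\rho(u)$ and
$\rho(\lambda u)$. Hence $t=0$, and the form of $\eta$ follows. We take from
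that proof the idea of testing two depths on one viewing line. Two depths are
also compared in the recent analysis of parallax in~\cite[Prop.~5]{jepa}.

Another proof can be assembled from the textbook treatment of vanishing points
and the infinite homography~\cite[Chs.~8 and~13]{hz}: write
$\eta(\pi(x))=\pi(\rho(\lambda x))=\pi(Rx+t/\lambda)$ and let
$\lambda\to\infty$. This uses the continuity of $\pi$ and arbitrarily large
depths, so it does not reach the local form of the theorem noted
in~\cite{bbfk}. Our argument can be seen as a finite counterpart of it. We read
off the direction of a line from two of its points, without going to infinity.

\subsection{Contributions}
We prove the theorem of~\cite{bbfk} (Theorem~\ref{th:main}) directly from the
definitions. The point is that \emph{one need not show that the translation
vanishes in order to determine $\eta$}, because it cancels in a difference.
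This removes the contradiction, the selection of $u$, the linear independence
and the computation~\eqref{eq:cross}. They are replaced by the fact that a
subspace is closed under subtraction.

The original proof gives two things beyond the statement of the theorem, namely
$t=0$ and a local version. We recover both, in Corollary~\ref{cor:t} and
Proposition~\ref{prop:local}. Neither is used to prove the theorem.

\paragraph{Limitations.}
The theorem is not new, and since its proof was short to begin with, the saving
is a matter of a few lines. We have not seen the present argument in print, but
something so elementary may well be folklore.

\section{Rigidity preserving image transformations}\label{sec:main}
Place the centre of a calibrated pinhole camera at the origin of $\R^3$. As
usual, a point of the projective plane $\PP$ is a one-dimensional linear
subspace of $\R^3$, and the non-zero vectors of that subspace are its
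homogeneous coordinates. An image point is thus the same object as its viewing
line, and the projection is
\[
  \pi:\R^3\setminus\{0\}\to\PP,\qquad \pi(x)=\spn(x).
\]
A rigid motion is a map $\rho(x)=Rx+t$ with $R\in\SO(3)$ and $t\in\R^3$. The
next two definitions are those of~\cite{bbfk}.

\begin{definition}
Suppose $B\subseteq\PP$ has two or more points. We call $\eta:B\to\PP$
\emph{rigidity preserving on $B$} if some rigid motion $\rho$ satisfies
\begin{equation}\label{eq:def}
  \eta(\pi(x))=\pi(\rho(x))\qquad\text{for all }x\in\pi^{-1}(B).
\end{equation}
\end{definition}

\begin{definition}
The \emph{rotational homography} given by $R\in\SO(3)$ is the map
$h_R:\PP\to\PP$ that sends a line $b$ to the rotated line $Rb$. In homogeneous
coordinates it reads $y\mapsto Ry$.
\end{definition}

No regularity is assumed of $\eta$ or of $B$. We can now state the theorem.

\begin{theorem}[Brynte, B\"okman, Flinth and Kahl]\label{th:main}
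\begin{enumerate}
\item[(i)] A map that is rigidity preserving on $B$ agrees on $B$ with a
rotational homography.
\item[(ii)] For every $R\in\SO(3)$, the map $h_R$ is rigidity preserving, with
$\rho(x)=Rx$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Let $\rho(x)=Rx+t$ satisfy~\eqref{eq:def}, and let $x\in\pi^{-1}(B)$. Since
$\pi(2x)=\pi(x)$, the one-dimensional subspace $\eta(\pi(x))$ contains both
$\rho(2x)$ and $\rho(x)$. It therefore contains their difference $Rx\neq0$, so
$\eta(\pi(x))=\spn(Rx)=h_R(\pi(x))$.

(ii) We have $h_R(\pi(x))=\spn(Rx)=\pi(\rho(x))$. \qed
\end{proof}

The assumption that $B$ has two points has not been used. Its role is to
determine the motion.

\begin{corollary}\label{cor:t}
The motion $\rho$ in~\eqref{eq:def} is a pure rotation.
\end{corollary}

\begin{proof}
The subspace $\eta(\pi(x))=R\pi(x)$ above also contains $\rho(x)-Rx=t$. So $t$
lies on every line $Rb$ with $b\in B$, and two distinct such lines meet only
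in~$0$. \qed
\end{proof}

\begin{remark}
The proofs use~\eqref{eq:def} only in the form $\rho(x)\in\eta(\pi(x))$, which
is automatic when $\rho(x)=0$. They therefore remain valid if~\eqref{eq:def} is
imposed only where its right-hand side is defined. They also remain valid if it
is imposed only for $x$ in front of the camera, since $2x$ is then in front of
the camera too.
\end{remark}

What if the depth is partly known? We model this by imposing~\eqref{eq:def}
only on a set $U\subseteq\R^3\setminus\{0\}$ of possible scene points. Call
$b\in\PP$ \emph{ambiguous} if the line $b$ contains at least two points of $U$.

\begin{proposition}\label{prop:local}
Let $\rho(x)=Rx+t$ be a rigid motion with $0\notin\rho(U)$. There is a map
$\eta:\pi(U)\to\PP$ with $\eta\circ\pi=\pi\circ\rho$ on $U$ if and only if
$t\in Rb$ for every ambiguous $b$. In that case:
\begin{enumerate}
\item[(i)] $\eta(b)=h_R(b)$ for every ambiguous $b$;
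\item[(ii)] if at least two image points are ambiguous, then $t=0$ and
$\eta=h_R$ on all of $\pi(U)$.
\end{enumerate}
\end{proposition}

The proof repeats the two subtractions with an arbitrary pair of depths, and is
given in Appendix~\ref{sec:proofs}.

If $U$ is relatively open in $\pi^{-1}(B)$, then $x\in U$ implies
$\lambda x\in U$ for $\lambda$ near $1$, so every point of $\pi(U)$ is
ambiguous. Hence $\eta=h_R$ on $\pi(U)$, which is the whole set on which the
hypothesis constrains $\eta$. This is the local version noted in~\cite{bbfk}.

\begin{remark}
Some ambiguity of depth is necessary. On the half-plane
$U=\{(x_0,x_1,x_2): x_0+x_2=1,\ x_2>0\}$, the rigid motion
$\rho(x)=(x_2+1,\,x_1,\,1-x_0)$ equals $(x_0+2x_2,\,x_1,\,x_2)$. In the image
coordinates $(x_0/x_2,\,x_1/x_2)$ it thus acts as translation by $(2,0)$. This
half-plane is tilted, so it is an exception to the assertion in~\cite{bbfk}
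that, for known depth, image translations arise only from planes parallel to
the image plane or from singular sets. Their main theorem does not depend on
that assertion.
\end{remark}

\section{Conclusions}
Once image points are treated as linear subspaces, the characterization of
rigidity preserving image transformations follows from a single subtraction.
The difference $\rho(2x)-\rho(x)$ identifies the image transformation, one
image point at a time. The vanishing of the translation, which was the main
step of the original proof, becomes a corollary.

\begin{thebibliography}{9}

\bibitem{bbfk}
Brynte, L., B\"okman, G., Flinth, A., Kahl, F.: Rigidity preserving image
transformations and equivariance in perspective. In: Scandinavian Conference on
Image Analysis. LNCS, Springer (2023). arXiv:2201.13065

\bibitem{cw}
Cohen, T.S., Welling, M.: Transformation properties of learned visual
representations. arXiv:1412.7659 (2014)

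\bibitem{hz}
Hartley, R., Zisserman, A.: Multiple View Geometry in Computer Vision, 2nd edn.
Cambridge University Press (2004)

\bibitem{kanatani}
Kanatani, K.: Group-Theoretical Methods in Image Understanding. Springer (1990)

\bibitem{3drot}
Yang, S., Li, D., Jiang, X., Zhang, L.: 3DRot: Training-free joint
image--geometry augmentation for 3D perception. arXiv:2508.01423 (2025, revised
2026)

\bibitem{jepa}
From SO(3) to SE(3): Parallax identifiability in $360^\circ$-JEPA.
arXiv:2612.43184 (2026)

\end{thebibliography}

\appendix

\section{Proofs}\label{sec:proofs}

\subsection{Proposition~\ref{prop:local}}

\begin{proof}
Suppose that $\eta$ exists. Let $b$ be ambiguous, and take distinct
$x,y\in U\cap b$. The subspace $\eta(b)$ contains $\rho(x)$ and $\rho(y)$, and
hence their difference $R(x-y)$, which is a non-zero vector of $Rb$. Thus
$\eta(b)=Rb$, which is~(i), and $t=\rho(x)-Rx\in Rb$.

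If $b\neq b'$ are both ambiguous, then $t\in Rb\cap Rb'=\{0\}$. Consequently
$\eta(\pi(z))=\pi(Rz)$ for all $z\in U$, which is~(ii).

Conversely, suppose that $t\in Rb$ for every ambiguous $b$. The map $\eta$
exists as soon as $\pi\circ\rho$ is constant on $U\cap b$ for each
$b\in\pi(U)$. If $b$ is not ambiguous, this set is a single point. If $b$ is
ambiguous and $x\in U\cap b$, then $\rho(x)=Rx+t$ is a non-zero vector of $Rb$,
so $\pi(\rho(x))=Rb$ does not depend on $x$. \qed
\end{proof}

\end{document}
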